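# The price of weak signals for confidence balls in sparse sequence models with known subgaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse sequence models, confidence balls can adapt to the unknown sparsity if coverage is required only when every non-zero mean is large. This note asks how large, and what is lost when the means are smaller. Suppose the $n$ errors are iid from a known subgaussian distribution with variance proxy 1, and coverage is required whenever the non-zero means have magnitude at least $H\ge 8$. In the worst case over such distributions, I determine up to constants what must be added to the usual squared radius $s\log(en/s)$ at $s$-sparse vectors. Up to logarithmic factors, it is the median of $\sqrt n\,e^{-H^2/3}$, $(ns)^{1/3}$ and $\sqrt n\,e^{-H^2/4}$. The usual radius is attainable for all $s$, uniformly over these distributions, if and only if $\liminf\{H-\sqrt{2\log n}\}>0$. The normal distribution is not least favorable, and the worst-case detection boundary for sparse signals is discontinuous.

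*Keywords and phrases:* beta-min condition; detection boundary; least favorable distribution; uncertainty quantification.

## 1 Introduction

It has been understood since Li (1989) that a high-dimensional mean can be much easier to estimate than to enclose in a confidence set. Consider data $Y=(Y_1,\ldots,Y_n)^\top$ with

$$Y_i=\theta_i+Z_i,\qquad i=1,\ldots,n, \tag{1}$$

where the $Z_i$ are iid from a *known* subgaussian distribution $F$, scaled to have variance proxy 1. When at most $s$ entries of $\theta$ are non-zero, squared error of order $s\log(en/s)$ is attainable without knowing $s$. In general, a ball with that squared radius cannot cover every $\theta$, so some vectors have to be exempted from the coverage requirement.

Martin (2021) studies this model and exempts vectors through a *beta-min condition*. His coverage theorem, for balls derived from a simple data-dependent measure, applies when every non-zero mean has magnitude at least $H$, where $H^2$ is a multiple of $\log n$ larger than $4\log n$. His procedure uses $F$ only through its tail constants. How far can $H$ be lowered by a procedure that makes full use of $F$? And beyond that point, how large must the ball be?

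Several lines of work bear on these questions. For confidence sets, Nickl and van de Geer (2013) identify the $\ell_2$-separation needed for adaptation in Gaussian regression. Belitser and Nurushev (2020) and Castillo and Szabó (2020) obtain coverage under an excessive bias restriction, and Ning and Cheng (2020) construct sparse confidence sets under a beta-min condition with normal errors. For testing, Ingster (1997) and Donoho and Jin (2004) give the detection boundary for sparse normal means, which Cai and Wu (2014) and Kotekal (2022) extend to given distributions with regularly behaved likelihood ratios.

The closest results are those of Carpentier and Verzelen (2019) and Comminges et al. (2021). The former find the optimal rates for testing sparsity under normal errors, and note that lower bounds for known non-normal errors would need further work. The latter find optimal rates for estimating $\|\theta\|$ when the error distribution is an *unknown* member of a subgaussian class. As far as I know, the worst case over *known* subgaussian distributions has not been determined, even for detection. The results of this note are as follows.

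- For $n\ge64$ and $H\ge8$, the worst-case squared radius, added to $s\log(en/s)$, is of order $s\log(en/s)+H^2(K-s)$. The quantity $K$ is explicit, and lies between $M$ and $HM$, where
$$M=\max\Bigl[s,\ \operatorname{median}\bigl\{\sqrt n\,e^{-H^2/3},\ (ns)^{1/3},\ \sqrt n\,e^{-H^2/4}\bigr\}\Bigr]. \tag{2}$$
- One simple ball, which uses $F$ and $H$ but not $s$, attains this size.
- The size $s\log(en/s)$ is attainable uniformly in $s$ and $F$ if and only if $\liminf\{H-\sqrt{2\log n}\}>0$.
- When $s=n^b$ and $H^2=2r\log n$, with $r>0$ and $r+2b<1$, the worst case exceeds the normal case by a power of $n$. A single distribution with a smooth density attains all the worst-case exponents along subsequences.
- The worst-case detection boundary jumps when the number of signals passes $n^{1/3}$.

The term $(ns)^{1/3}$ is perhaps the least expected. Optimal squared radii are usually the sum of an estimation rate and the rate for testing $\theta=0$. Here they can exceed that sum by a power of $n$.

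Section 2 explains where (2) comes from and constructs the ball. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in Appendix A.

## 2 Hiding and counting signals

### 2.1 Honest confidence sets

Let $\mathcal F$ be the class of distributions with $\mathsf Ee^{tZ}\le e^{t^2/2}$ for all real $t$. Other variance proxies are handled by rescaling. Write $S_\theta=\{i:\theta_i\ne0\}$ and

$$\Theta(H)=\{\theta\in\mathbb R^n:\ |\theta_i|\ge H\text{ for all }i\in S_\theta\}.$$

Fix $\zeta\in(0,\frac12)$. A possibly randomized set $C=C(Y)$ is *honest for $(F,H)$* if $\mathsf P_{\theta,F}(\theta\in C)\ge1-\zeta$ for all $\theta\in\Theta(H)$. For integers $1\le s\le n$, define

$$R_n(F,s,H)=\inf_{C\text{ honest for }(F,H)}\ \sup_{\theta:\,|S_\theta|\le s}\mathsf E_{\theta,F}\operatorname{diam}^2(C).$$

As in Martin (2021), coverage is required on $\Theta(H)$, while size is measured at all sparse vectors. The benchmark size is $\psi(s)=s\log(en/s)$. With $\psi(0)=0$ and $\psi(x)=n$ for $x>n$, the function $\psi$ is concave and non-decreasing. Constants hidden in $\lesssim$ and $\asymp$ depend only on $\zeta$.

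### 2.2 How many signals can be hidden?

The following informal calculation motivates the definitions. Suppose that $Z$ is usually near 0, but equals $H$ with probability $w$. The number of errors at $H$ fluctuates by $\sqrt{nw}$, which conceals $k$ signals of size $H$ if $w=k^2/n$. Subgaussianity permits $w\le e^{-H^2/2}$, that is, $k\le\sqrt n\,e^{-H^2/4}$.

However, about $kw=k^3/n$ of these signals receive an error of size $H$ themselves, and appear at $2H$. If $k\le(ns)^{1/3}$, then they can pass for the entries of an $s$-sparse vector. Otherwise they must be concealed by errors at $2H$, which takes mass $w^3$. This requires $w^3\le e^{-2H^2}$, that is, $k\le\sqrt n\,e^{-H^2/3}$. Continuing in this way takes mass $w^{2^j-1}$ at $jH$. Since $j^2/(2^j-1)$ is largest at $j=2$, no further restriction appears, and we arrive at (2).

The exact order involves one more effect. An atom of mass $x$ far to the right lets the rest of a centered distribution move to the left by about

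$$\kappa(x)=x\sqrt{\log(e/x)},\qquad 0<x<1.$$

This function is increasing and less than 1. Set $\kappa(x)=\infty$ for $x\ge1$, and call $k>0$ *feasible* if

$$k\le\sqrt n\,\exp\{-H^2/4+H\kappa(s/k)\} \tag{3}$$

and

$$k\le\sqrt n\,\exp\bigl\{-H^2/3+H\kappa\bigl(\sqrt{ns/k^3}\bigr)\bigr\}. \tag{4}$$

The feasible values form a bounded interval with left endpoint 0. Define

$$K=K_n(s,H)=\max\bigl[s,\ \sup\{k: k\text{ is feasible}\}\bigr].$$

For $H\ge8$, Lemma 1 shows that $M\le K\le HM$, and that $K\le eM$ outside two transition windows.

### 2.3 The proposed ball

The main ingredient is an upper confidence bound for $|S_\theta|$. It is built from exceedance counts, as are higher criticism (Donoho and Jin, 2004) and the lower confidence bounds of Cai et al. (2007). Let $\bar F(u)=\mathsf P(Z\ge u)$ and, for $d\ge1$,

$$U_d=\{u\in\mathbb R:\ \bar F(u)\ge1/d,\ \ n\bar F(u+H)\le d^2\bar F(u)^2\}.$$

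Let $D$ consist of those $d\in\{1,2,4,\ldots\}$ with $d\le\sqrt n/2$ and $U_d\neq\varnothing$. This set is non-empty if $n\ge64$ and $H\ge8$. For $d\in D$, choose $u_d\in U_d$ with $\bar F(u_d)\ge\frac12\sup_{U_d}\bar F$, and put

$$T_d=\frac{\#\{i:Y_i\ge u_d+H\}-n\bar F(u_d+H)}{\bar F(u_d)},\qquad \hat s_+=\min_{d\in D}\Bigl\{8(T_d)_++\frac{576\,d}{\zeta}\Bigr\}.$$

Define $\hat s_-$ in the same way from $-Y$ and the distribution of $-Z$, and let $\hat s=\max(\hat s_+,\hat s_-)$.

The center is a penalized least squares estimator, of the type studied by Birgé and Massart (2001) and Belitser and Nurushev (2020). With $B=8+4\log(1+3/\zeta)$, let

$$\hat S\in\arg\min_S\{\|Y_{S^c}\|^2+3B\psi(|S|)\},\qquad \hat\theta_i=Y_i1\{i\in\hat S\}.$$

It is computed by sorting the $|Y_i|$. Finally, let $\ell=\log(en)$ and

$$h(y)=\min(y^2,\ell)\,1\{|y|\ge2H\},\qquad T=\sum_{i=1}^n\{h(Y_i)-\mathsf Eh(Z)\},\qquad v_n^2=n\,\mathsf Eh(Z)^2.$$

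The proposed ball has center $\hat\theta$ and squared radius

$$\hat r^2=A\min\{\psi(\hat s),\ H^2\hat s+T_++v_n+\ell\}, \tag{5}$$

where $A$ depends only on $\zeta$. The first entry of the minimum is Martin's plug-in radius, with the number of selected coordinates replaced by $\hat s$. The second entry saves a logarithmic factor when $H^2\ll\log n$.

## 3 Optimality properties

### 3.1 The optimal size

The first result is a lower bound. It applies to sets of any shape, which may be tailored to $F$, $H$ and $s$.

**Theorem 1.** *For each $\eta\in(0,1)$ there are constants $c>0$ and $L>1$, depending only on $\eta$, with the following property. If $H\ge1$ and $K=K_n(s,H)\ge Ls$, then there is an $F\in\mathcal F$ such that every set $C$ honest for $(F,H)$ satisfies*

$$\sup_{\theta\in\Theta(H):\,|S_\theta|\le s}\mathsf P_{\theta,F}\{\operatorname{diam}^2(C)\ge cH^2K\}\ge1-2\zeta-\eta.$$

The second result says that no subgaussian distribution can do more damage than this.

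**Theorem 2.** *Let $n\ge64$, $H\ge8$ and $F\in\mathcal F$. For a suitable $A=A(\zeta)$, the ball (5) is honest for $(F,H)$ and, for every $1\le s\le n$,*

$$\sup_{\theta:\,|S_\theta|\le s}\mathsf E_{\theta,F}\,\hat r^2\lesssim\psi(s)+H^2\{K_n(s,H)-s\}.$$

If $K<Ls$, then Lemma 1(c) gives $H^2(K-s)\le8L\psi(s)$. So, for all $n\ge64$, $H\ge8$ and $1\le s\le n$, the two theorems combine to give

$$\psi(s)+\sup_{F\in\mathcal F}R_n(F,s,H)\asymp\psi(s)+H^2\{K_n(s,H)-s\}. \tag{6}$$

In particular, $\sup_FR_n\asymp H^2K$ once $K/s$ exceeds a constant. Otherwise the benchmark $\psi(s)$ is attained. I do not claim that the benchmark is itself optimal in that case, since strong signals can be estimated at a faster rate (Ndaoud, 2019).

### 3.2 The weakest beta-min condition

Formula (6) determines how far the signal condition in Theorem 5 of Martin (2021) can be relaxed, by any procedure, without enlarging the ball.

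**Theorem 3.** *For a positive sequence $H_n$, the following are equivalent.*

1. *There is a constant $L'$ such that, for all large $n$ and all $F\in\mathcal F$, some set $C$ honest for $(F,H_n)$ has $\mathsf E_{\theta,F}\operatorname{diam}^2(C)\le L'\psi(\max\{1,|S_\theta|\})$ for every $\theta\in\mathbb R^n$.*
2. $\liminf_{n\to\infty}\{H_n-\sqrt{2\log n}\}>0$.

Thus the universal threshold $\sqrt{2\log n}$ is not enough, but adding any positive constant to it is. The failure at the threshold comes from the term $\kappa$ in (3), and is not visible in (2).

### 3.3 Least favorable errors and detection

Now take $H_n=\sqrt{2r\log n}$ and $s_n=\lceil n^b\rceil$, with $r>0$ and $0\le b<1$. By Lemma 1, $K=n^{\gamma(r,b)+o(1)}$, where

$$\gamma(r,b)=\max\Bigl[b,\ \operatorname{median}\Bigl\{\frac12-\frac{2r}3,\ \frac{1+b}3,\ \frac{1-r}2\Bigr\}\Bigr].$$

This exceeds $b$ exactly when $r+2b<1$. The distribution constructed for Theorem 1 is discrete and changes with $n$. The next result shows that the exponent does not depend on either feature.

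**Theorem 4.** *There is a single $F^\star\in\mathcal F$, with an infinitely differentiable density, such that*

$$\limsup_{n\to\infty}\frac{\log R_n(F^\star,s_n,H_n)}{\log n}=\gamma(r,b)$$

*for all $r>0$ and $b\ge0$ with $r+2b<1$. For every such pair, the corresponding limit superior for $\mathsf N(0,1)$ is strictly smaller.*

The case $b=0$ has a consequence for detection. For $\beta\in(\frac12,1)$, consider testing $\theta=0$ against $\{\theta\in\Theta(H_n):|S_\theta|\ge n^{1-\beta}\}$, with $F$ known. Let $\mathcal E_n(F)$ be the smallest possible sum of the type I and maximal type II error probabilities.

**Theorem 5.** *For $\beta\ne\frac23$, define*

$$r^\star(\beta)=\begin{cases}\frac32(\beta-\frac12),&\frac12<\beta<\frac23,\\[2pt] 2\beta-1,&\frac23<\beta<1.\end{cases}$$

*Then $\sup_{F\in\mathcal F}\mathcal E_n(F)$ tends to 0 if $r>r^\star(\beta)$, and to 1 if $r<r^\star(\beta)$.*

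This boundary jumps from $\frac14$ to $\frac13$ at $\beta=\frac23$. The normal boundary of Ingster (1997) and Donoho and Jin (2004) is continuous and lies strictly below it: it equals $\beta-\frac12$ for $\beta\le\frac34$ and $(1-\sqrt{1-\beta})^2$ otherwise.

## 4 Illustration

It is instructive to compare with a set $C$ that ignores $F$ and is honest for all $F\in\mathcal F$ at once. Here the familiar exchange of signal and noise applies; see, e.g., Comminges et al. (2021). Let $F$ put mass $\frac14e^{-H^2/2}$ at each of $\pm H$ and the rest at 0, so that $F\in\mathcal F$ by Lemma 4(a). Data with $\theta=0$ and errors from $F$ have the same distribution as error-free data with $\theta_i$ drawn iid from $F$. Hence $C$ contains both 0 and $Y$ with probability at least $1-2\zeta$. For $r<1$, its squared diameter is then at least $n^{1-r+o(1)}$.

The table gives exponents of $n$ in the squared diameter. The entries are evaluated from the formulas, with the normal column taken from Appendix A.4.

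| $r$ | normal, $s=1$ (upper bound) | worst known $F$, $s=1$ | worst known $F$, $s=n^{0.1}$ | unknown $F$, $s=1$ (lower bound) |
|---|---|---|---|---|
| 0.15 | 0.350 | 0.400 | 0.400 | 0.850 |
| 1/4 | 0.250 | 0.333 | 0.367 | 0.750 |
| 1/3 | 0.179 | 0.333 | 0.333 | 0.667 |
| 0.64 | 0.040 | 0.180 | 0.180 | 0.360 |

At $s=1$, knowing $F$ at least halves the exponent. Strengthening the signals from $r=\frac14$ to $r=\frac13$ leaves the worst-case exponent unchanged. And at $r=\frac14$, allowing just $n^{0.1}$ signals raises it from 0.333 to 0.367.

## 5 Conclusion

Under a beta-min condition with known subgaussian errors, the worst-case price of honesty is set by the number of signals that can be hidden. Two steps of the recursion in Section 2.2 determine that number, and a ball based on exceedance counts pays no more than necessary.

Some questions remain open. Theorem 4 concerns subsequences, and I do not know the largest exponent that one fixed distribution can sustain at all large $n$. For normal errors with $b>0$, I give only an upper bound. It also seems likely that the same recursion governs other tail classes, with more steps becoming active as the tails get lighter, but I have not proved this.

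## A Proofs

### A.1 Preliminary results

Every $F\in\mathcal F$ has mean zero and variance at most 1. Chernoff's bound gives $\bar F(u)\le e^{-u^2/2}$ for $u\ge0$, and

$$\bar F(u+jH)\le e^{-j^2H^2/2-jHu},\qquad u\in\mathbb R,\ j=1,2. \tag{7}$$

Also $\mathsf Ee^{Z^2/4}=\mathsf Ee^{ZG/\sqrt2}\le\mathsf Ee^{G^2/4}=\sqrt2$, where $G$ is an independent standard normal. For measures, $\|\cdot\|$ denotes the total variation norm.

**Lemma 1.** *Let $H\ge8$, and put $k_0=(ns)^{1/3}$, $k_1=\sqrt n\,e^{-H^2/4}$ and $k_2=\sqrt n\,e^{-H^2/3}$.*

*(a) $k_2\le M\le K\le HM$.*

*(b) If $|\log(s/k_1)|\ge H$ and $|\log(k_0/k_2)|\ge H$, then $K\le eM$.*

*(c) If $K>s$, then $s\ell\le2\psi(s)$ and $H^2s\le8\psi(s)$.*

*Proof.* (a) The median in (2) equals $\min\{k_1,\max(k_0,k_2)\}$, which is feasible and at least $k_2$. Suppose that $tM$ is feasible, with $t\ge8$. Either $M\ge k_1$ or $M\ge\max(k_0,k_2)$. Applying (3) in the first case and (4) in the second gives $\log t\le H\kappa(1/t)$. Since $\log t\ge\sqrt{\log(et)}$, it follows that $t\le H$.

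(b) If $s\ge e^Hk_1$, then (3) forces $k\le s$. If $s\le e^{-H}k_1$, then it forces $k\le ek_1$, because $H\kappa(e^{-H})\le1$. In the same way, (4) forces $k\le\max(k_0,ek_2)$. Together these give $k\le eM$.

(c) Some $k>s$ is feasible, so $1\le s<\sqrt n\,e^{-H^2/4+H}\le\sqrt n\,e^{-H^2/8}$. Hence $s\le\sqrt n$ and $H^2\le4\log n$, which gives both claims. ∎

The next two lemmas show that every subgaussian distribution has a useful threshold.

**Lemma 2.** *Let $F\in\mathcal F$ and $0<x\le\frac14$. Suppose that $\bar F(u)\le\Gamma e^{-Hu/2}$ whenever $\bar F(u)\ge x$. Then $\Gamma\ge e^{-1-H\kappa(x)}$.*

*Proof.* Let $Q(v)=\sup\{u:\bar F(u)\ge v\}$ for $0<v<1$. Then $\bar F(Q(v))\ge v$ by left-continuity, and $\int_0^1Q=\mathsf EZ=0$. For $v\le x$, the tail bound gives $Q(v)\le\sqrt{2\log(1/v)}$. For $v>x$, the hypothesis gives $Q(v)\le(2/H)\log(\Gamma/v)$. Using Jensen's inequality on $(0,x)$, and $\int_x^1\log(1/v)\,dv\le1-x$, we get

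$$0\le\sqrt2\,\kappa(x)+(2/H)(1-x)(1+\log\Gamma).$$

The claim follows because $\sqrt2(1-x)\ge1$. ∎

**Lemma 3.** *If $F\in\mathcal F$ and $4K_n(s,H)<k\le\sqrt n$, then there is a $u$ with $\bar F(u)\ge s/k$ and $n\bar F(u+H)\le k^2\bar F(u)^2$.*

*Proof.* Put

$$w=k^2/n,\qquad x=s/k,\qquad y=\sqrt{x/w}=\sqrt{ns/k^3}, \tag{8}$$

so that $w\le1$ and $x<\frac14$. If the lemma fails, then

$$\bar F(u)\ge x\ \Longrightarrow\ \bar F(u+H)>w\bar F(u)^2. \tag{9}$$

I show that $k/4$ is then feasible, which contradicts $k>4K$.

By (7) and (9), Lemma 2 applies with $\Gamma=w^{-1/2}e^{-H^2/4}$. Hence $w^{1/2}\le e^{1-H^2/4+H\kappa(x)}$, so $k/4$ satisfies (3).

If $y\ge\frac18$, then $k/4$ satisfies (4), because the right-hand side is infinite. Otherwise $x=wy^2\le y<\frac18$. Whenever $\bar F(u)\ge y$, (9) gives $\bar F(u+H)>wy^2=x$. So (9) can be applied a second time, giving

$$\bar F(u+2H)>w^3\bar F(u)^4.$$

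By (7), Lemma 2 now applies with $y$ in place of $x$ and $\Gamma=w^{-3/4}e^{-H^2/2}$. Thus $w^{3/4}\le e^{1-H^2/2+H\kappa(y)}$. Raising this to the power $\frac23$ shows that $k/4$ satisfies (4). ∎

The last two lemmas are for the lower bound. The first verifies subgaussianity with no loss in the variance proxy.

**Lemma 4.** *(a) If $\mathsf EZ=0$ and $\mathsf Ee^{Z^2/2}\le\frac32$, then the distribution of $Z$ is in $\mathcal F$.*

*(b) Let $0\le a\le0.4$, and let $\nu$ be a measure on $(0,\infty)$ with*

$$\int z\,\nu(dz)\ge a\qquad\text{and}\qquad\Sigma:=\int e^{z^2/2-az}\,\nu(dz)\le\tfrac15.$$

*Then $\|\nu\|\le\frac14$. If $W\sim\nu+(1-\|\nu\|)\delta_0$, then the distribution of $W-\mathsf EW$ is in $\mathcal F$.*

*Proof.* (a) Comparing Taylor coefficients gives $e^v-1-v\le2(e^{v/2}-1)^2$ for $v\ge0$. By the Cauchy–Schwarz inequality,

$$\sum_{m\ge2}\frac{(tz)^m}{m!}\le\{(e^{t^2}-1-t^2)(e^{z^2}-1-z^2)\}^{1/2}\le2(e^{t^2/2}-1)(e^{z^2/2}-1).$$

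Taking expectations gives $\mathsf Ee^{tZ}-1\le e^{t^2/2}-1$.

(b) The integrand in $\Sigma$ is at least $e^{-0.08}$, so $\|\nu\|\le\frac14$. Since $(1+a)^2\le2$, it is also at least $e^{z-1}\ge z$. Therefore $\mu=\mathsf EW$ lies in $[a,\frac15]$, and

$$\mathsf Ee^{(W-\mu)^2/2}\le e^{\mu^2/2}(1+\Sigma)<\tfrac32.$$

Now apply (a). ∎

The next lemma splits the error distribution into two parts. Signals whose errors come from the first part are concealed by random fluctuation. The effect of the second part is cancelled exactly, by deconvolution.

**Lemma 5.** *Let $P$ be a discrete distribution on $[0,\infty)$ with $P\{0\}\ge\frac34$. Suppose that $P=P_1+P_2$ for non-negative measures $P_1,P_2$, with*

$$V:=\sum_{z:\,P_1\{z\}>0}\frac{P_1\{z\}^2}{P\{z+H\}}<\infty.$$

*For $0<\varepsilon\le\frac14$, there are discrete distributions $G_0,G_1$ on $\{0\}\cup[H,\infty)$ with*

$$G_0[H,\infty)\le2\varepsilon\|P_2\|,\qquad G_1[H,\infty)\ge\varepsilon,\qquad\chi^2(P*G_1,\,P*G_0)\le2\varepsilon^2V.$$

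*Proof.* Write $P=\pi\delta_0+\nu$, where $\pi=P\{0\}$. The signed measure

$$P^{-1}=\sum_{j\ge0}(-1)^j\pi^{-j-1}\nu^{*j}$$

is supported on $[0,\infty)$, has norm at most $(2\pi-1)^{-1}\le2$, and satisfies $P*P^{-1}=\delta_0$. Let $\Lambda=\delta_H*P_2*P^{-1}$, with Jordan decomposition $\Lambda_+-\Lambda_-$. Then $\Lambda$ is supported on $[H,\infty)$, has signed total mass $\|P_2\|$, and has norm at most $2\|P_2\|$. Define

$$G_0=(1-\varepsilon\|\Lambda_+\|)\delta_0+\varepsilon\Lambda_+,\qquad G_1=(1-\varepsilon-\varepsilon\|\Lambda_-\|)\delta_0+\varepsilon(\delta_H+\Lambda_-).$$

These are probability measures satisfying the first two claims. Moreover, $G_1-G_0=\varepsilon(\delta_H-\Lambda-\|P_1\|\delta_0)$, so

$$P*G_1-P*G_0=\varepsilon(\delta_H*P_1-\|P_1\|P).$$

Since $P*G_0\ge P/2$, the chi-square divergence is at most

$$2\varepsilon^2\sum_{z:\,P\{z\}>0}\frac{(P_1\{z-H\}-\|P_1\|P\{z\})^2}{P\{z\}}=2\varepsilon^2(V-\|P_1\|^2).\qquad∎$$

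### A.2 Proof of Theorem 1

I prove a lower bound of order $H^2k$ for every feasible $k\ge Ls/2$. The theorem is the case $k=K/2$. Use the notation (8), and set $x_0=10^{-4}$ and $\rho=10^{-2}$. Take $L\ge2/x_0$, so that $x\le x_0$. Then (3) and $H\ge1$ imply $w<1$.

*Step 1: the error distribution.* Let $p=9x$ if $y>x_0$, and $p=9y$ otherwise. Put

$$\lambda=\sqrt{\log(e/p)},\qquad a=p\lambda=\kappa(p).$$

Since $p\le9x_0$, we have $3\kappa(p/9)\le a\le0.003$. In both cases below, $\nu$ contains the atom $p\delta_\lambda$. This atom ensures that $\int z\,\nu(dz)\ge a$, and it contributes at most $\sqrt{ep}<0.05$ to the quantity $\Sigma$ in Lemma 4. Let $P=\nu+(1-\|\nu\|)\delta_0$.

Suppose first that $y>x_0$. Take

$$\nu=p\delta_\lambda+\rho w\delta_H,\qquad P_2=\nu.$$

By (3), $w\le e^{-H^2/2+aH}$, so $\Sigma\le0.05+\rho$. Also $V\le1/(\rho w)$ and, because $w=x/y^2$, we have $\|P_2\|\le(9+\rho x_0^{-2})x$.

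Suppose next that $y\le x_0$. Take

$$\nu=p\delta_\lambda+\rho wp^2\delta_{\lambda+H}+\sum_{j\ge1}\rho^jw^{2^j-1}\delta_{jH},\qquad P_2=\rho wp^2\delta_{\lambda+H}.$$

By (4),

$$w\le e^{-2H^2/3+2aH/3}\le e^{-9H^2/14}. \tag{10}$$

The remaining contributions to $\Sigma$ are bounded as follows.

- The atom at $\lambda+H$ contributes at most $\rho p^2e^{2\lambda^2}=\rho e^2$. This uses the first bound in (10) and $(\lambda+H)^2/2\le2H^2/3+2\lambda^2$.
- The atom at $2H$ contributes $\rho^2w^3e^{2H^2-2aH}\le\rho^2$, again by the first bound in (10).
- For $j\ne2$, the atom at $jH$ contributes at most $\rho^j$. This uses the second bound in (10) and $9(2^j-1)\ge7j^2$.

Thus $\Sigma\le0.05+\rho e^2+\rho/(1-\rho)<\frac15$. Also $\|P_2\|=81\rho x$, and

$$V\le\frac{p^2}{\rho wp^2}+\sum_{j\ge0}\frac{(\rho^jw^{2^j-1})^2}{\rho^{j+1}w^{2^{j+1}-1}}=\frac1{\rho w}+\frac1w\sum_{j\ge0}\rho^{j-1}.$$

If some atoms coincide, this bound remains valid, because $(a_1+a_2)^2/(b_1+b_2)\le a_1^2/b_1+a_2^2/b_2$.

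In both cases, Lemma 4 shows that $P\{0\}\ge\frac34$ and that the centered version $F$ of $P$ belongs to $\mathcal F$. For an absolute constant $c_0$,

$$\|P_2\|\le c_0s/k,\qquad V\le300n/k^2.$$

*Step 2: two priors.* What remains is the standard comparison of two mixtures, as in Lepski et al. (1999) and Nickl and van de Geer (2013). Apply Lemma 5 with $\varepsilon=tk/n$, where $0<t\le\frac14$. Let $\Pi_j=G_j^{\otimes n}$, and let $Q_j$ be the marginal distribution of $Y$ under the prior $\Pi_j$ and errors $F$.

Centering does not affect divergences, so $\chi^2(Q_1,Q_0)\le e^{600t^2}-1$. By the Markov and Chebyshev inequalities,

$$\Pi_0(|S_\theta|\ge s)\le2c_0t,\qquad\Pi_1(|S_\theta|<tk/2)\le4/(tk).$$

Choose $t$ small, and then $L$ large, depending only on $\eta$, so that $s\le tk/4$ and

$$\max\Bigl\{\sup_E|Q_0(E)-Q_1(E)|,\ \ \Pi_0(|S_\theta|\ge s),\ \ \Pi_1(|S_\theta|<tk/2)\Bigr\}\le\eta/4. \tag{11}$$

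Let $\Theta_0$ be the set of atoms of $\Pi_0$ with $|S_\theta|<s$, and $\Theta_1$ the set of atoms of $\Pi_1$ with $|S_\theta|\ge tk/2$. Both are countable subsets of $\Theta(H)$, and their squared distance is at least $H^2tk/4$.

Let $E_j$ be the event that $C$ meets $\Theta_j$. Honesty gives $Q_j(E_j)\ge1-\zeta-\eta/4$. By (11), which is unaffected by independent randomization,

$$Q_0(E_0\cap E_1)\ge1-2\zeta-3\eta/4.$$

On this event $\operatorname{diam}^2(C)\ge H^2tk/4$. Discarding the draws from $\Pi_0$ that fall outside $\Theta_0$ costs at most another $\eta/4$. This proves the theorem with $c=t/8$. ∎

### A.3 Proof of Theorem 2

*Step 1: the size of $\hat s$.* Write $p_d=\bar F(u_d)$ and $q_d=\bar F(u_d+H)$. For $d\in D$,

$$1/p_d\le d,\qquad nq_d/p_d^2\le d^2,\qquad q_d/p_d\le d^2/n\le\tfrac14.$$

Let $|S_\theta|\le s$. The coordinates in $S_\theta$ contribute at most $s/p_d$ to $T_d$. The others contribute a centered sum with variance at most $d^2$. Hence $\mathsf E(T_d)_+\le s/p_d+d$.

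Suppose that $u\in U_k$ for some $1\le k\le\sqrt n/4$. The power of two $d\in[k,2k)$ then belongs to $D$, and $p_d\ge\bar F(u)/2$. Therefore

$$\mathsf E\hat s_+\lesssim s/\bar F(u)+k. \tag{12}$$

If $5K\le\sqrt n/4$, then Lemma 3 with $k=5K$ supplies a $u\in U_k$ for which (12) is $\lesssim K$.

Otherwise, use $k=\sqrt n/4$ and $u=-2$. This $u$ always belongs to $U_k$, because $\bar F(-2)\ge\frac12\ge1/k$ and $\bar F(H-2)\le e^{-18}$; in particular, $D\ne\varnothing$. Now (12) is $\lesssim s+\sqrt n\lesssim K$.

The class $\mathcal F$ is closed under reflection, so the same bounds hold for $\hat s_-$. Thus

$$\mathsf E\hat s\lesssim K. \tag{13}$$

*Step 2: the validity of $\hat s$.* Let $\theta\in\Theta(H)$ have $s^\star\ge1$ non-zero entries. By symmetry, assume that at least half of them are positive. Then

$$m_d:=p_d^{-1}\sum_{i\in S_\theta}\mathsf P(Y_i\ge u_d+H)\ge s^\star/2.$$

Consequently $\mathsf ET_d=m_d-s^\star q_d/p_d\ge m_d/2$ and $\mathsf V(T_d)\le d^2+dm_d$. For $d\le s^\star$, Chebyshev's inequality gives

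$$\mathsf P(8T_d<s^\star)\le\mathsf P(T_d<m_d/4)\le16(d^2/m_d^2+d/m_d)\le96d/s^\star.$$

The event $\hat s_+<s^\star$ requires $8T_d<s^\star$ for some power of two $d<\zeta s^\star/576$. Summing the geometric series yields

$$\mathsf P(\hat s<s^\star)\le\zeta/3. \tag{14}$$

This holds trivially when $s^\star=0$.

*Step 3: the center.* This step is the usual argument for penalized least squares. Let $\Omega$ be the event that $\|Z_S\|^2\le B\psi(|S|)$ for every $S$. Since $\binom nj\le e^{\psi(j)}$ and $\psi(j)\ge j$,

$$\mathsf P(\Omega^c)\le\sum_{j=1}^ne^{\psi(j)}2^{j/2}e^{-B\psi(j)/4}\le\sum_{j\ge1}e^{-(B/4-2)j}=\zeta/3.$$

On $\Omega$, for any $S$, the definition of $\hat S$ gives

$$\|Y_{S\setminus\hat S}\|^2+3B\psi(|\hat S|)\le\|Y_{\hat S\setminus S}\|^2+3B\psi(|S|)\le2\|\theta_{S^c}\|^2+2B\psi(|\hat S|)+3B\psi(|S|).$$

It follows that

$$\|\hat\theta-\theta\|^2\le B\psi(|\hat S|)+\|\theta_{S^c}\|^2+2\|Y_{S\setminus\hat S}\|^2+2B\psi(|S|)\le5\|\theta_{S^c}\|^2+8B\psi(|S|).$$

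Taking $S=S_\theta$, and then $S=\{i:\theta_i^2>\ell\}$, gives

$$\|\hat\theta-\theta\|^2\lesssim\min\Bigl\{\psi(s^\star),\ \sum_i\min(\theta_i^2,\ell)\Bigr\}\quad\text{on }\Omega. \tag{15}$$

*Step 4: coverage.* Let $m=\sum_{i\in S_\theta}\mathsf Eh(Y_i)$. If $|\theta_i|\ge4H$, then $|Y_i|\ge|\theta_i|/2\ge2H$ with probability at least $\frac12$, so $\mathsf Eh(Y_i)\ge\min(\theta_i^2,\ell)/8$. Hence

$$\sum_i\min(\theta_i^2,\ell)\le16H^2s^\star+8m.$$

Since $\mathsf Eh(Z)\le1$ and $0\le h\le\ell$, we have $\mathsf ET\ge m-s^\star$ and $\mathsf V(T)\le v_n^2+\ell m$. With probability at least $1-\zeta/3$,

$$T\ge m-s^\star-\{3(v_n^2+\ell m)/\zeta\}^{1/2},$$

which implies $m\lesssim T_++s^\star+v_n+\ell$. Combining this with (14) and (15) shows that $\|\hat\theta-\theta\|\le\hat r$ with probability at least $1-\zeta$, if $A$ is large enough.

*Step 5: size.* Let $\theta$ be any vector with $|S_\theta|\le s$. By (13) and concavity, $\mathsf E\hat r^2\lesssim\psi(K)$. This settles the case $K=s$.

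If $K>s$, use the second entry in (5). As in Step 1, $\mathsf ET_+\le s\ell+v_n$. By the Cauchy–Schwarz inequality and Lemma 1(a),

$$v_n^2\le n\{\mathsf EZ^8\cdot\mathsf P(|Z|\ge2H)\}^{1/2}\lesssim ne^{-H^2}\le K^2.$$

Thus $\mathsf E\hat r^2\lesssim H^2K+s\ell$, and Lemma 1(c) completes the proof. ∎

### A.4 Proofs of Theorems 3–5

*Proof of Theorem 3.* Suppose that $H\ge\sqrt{2\log n}+\delta$ for a fixed $\delta>0$. Then $2\log n\le H(H-\delta)$. Any feasible $k>s$ therefore satisfies

$$1\le k\le\exp[H\{\kappa(s/k)-\delta/4\}].$$

So $\kappa(s/k)\ge\delta/4$, and $K/s$ is bounded in terms of $\delta$. Theorem 2 and Lemma 1(c) give statement 1.

If statement 2 fails, then along a subsequence $H_n\le H_n':=\sqrt{2\log n}+\delta_n$, where $0\le\delta_n\to0$. Take $s=1$ and any fixed $k>1$. At $H_n'$, the right-hand side of (3) is at least

$$\exp[H_n'\{\kappa(1/k)-\delta_n/2\}]\to\infty,$$

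and (4) holds as soon as $n\ge k^3$. Thus $K_n(1,H_n')\to\infty$. A set honest for $(F,H_n)$ is honest for $(F,H_n')$, so Theorem 1 gives $\sup_FR_n(F,1,H_n)/\log n\to\infty$ along the subsequence. Hence statement 1 fails. ∎

*Proof of Theorem 4.* Theorem 2 bounds the limit superior by $\gamma(r,b)$ for every $F\in\mathcal F$. For the reverse inequality, I add together independent least favorable errors from widely separated sample sizes.

Consider a rational triple $(r,b,g)$ with $r>0$, $0\le b<g<\gamma(r,b)$ and $3g\ne1+b$. By continuity, choose $\tau\in(0,1)$ with $g<\gamma(r/\tau^2,b)$. For large $n$, the value $k=n^g$ is feasible for $(s_n,H_n/\tau)$. Let $X_n$ be $\tau$ times the error variable constructed for these values in Appendix A.2. By that proof with $\eta=\frac12-\zeta$, and rescaling,

$$R_n(\operatorname{law}(X_n),s_n,H_n)\ge n^g\quad\text{for all large }n. \tag{16}$$

Write $\phi_X(t)=2t^{-2}\log\mathsf Ee^{tX}$ for $t\ne0$. The variables $X_n$ have three properties.

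1. $0\le\phi_{X_n}\le\tau^2$.
2. For fixed $n$, $\phi_{X_n}(t)\to0$ as $|t|\to\infty$. Indeed, the masses $w^{2^j-1}$ decay doubly exponentially, so $\mathsf Ee^{cX_n^2}<\infty$ for every $c>0$, and $\mathsf Ee^{tX_n}\le e^{t^2/(4c)}\mathsf Ee^{cX_n^2}$.
3. For fixed $t_0$, $\sup_{|t|\le t_0}\phi_{X_n}(t)\le\mathsf EX_n^2e^{t_0|X_n|}\to0$ as $n\to\infty$.

To verify the last property, note that $x\to0$ and $w\to0$, while $y$ tends to 0 or $\infty$ because $3g\ne1+b$. So $p\to0$ and $\|\nu\|\to0$. The mean of $P$ also tends to 0, since its second moment is bounded. Hence $X_n\to0$ in probability, and property 1 provides uniform integrability.

List the triples so that each appears infinitely often. Let $X^{(0)}$ be centered, with an infinitely differentiable density supported in $[-\frac12,\frac12]$. Then $\phi_{X^{(0)}}\le\frac14$ by Hoeffding's lemma, and $\phi_{X^{(0)}}$ vanishes at infinity.

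Suppose that $\Phi=\sum_{j<m}\phi_{X^{(j)}}$ has supremum less than 1 and vanishes at infinity. For the $m$th triple, with its $\tau$, choose $t_0$ so that $\Phi(t)\le(1-\tau^2)/2$ for $|t|>t_0$. Then choose $n_m\ge m$ so large that (16) holds and $\phi_{X_{n_m}}\le(1-\sup\Phi)/2$ for $|t|\le t_0$. Let $X^{(m)}$ be an independent copy of $X_{n_m}$. The sum $\Phi+\phi_{X^{(m)}}$ again has supremum less than 1 and vanishes at infinity.

The variances of the $X^{(m)}$ sum to at most 1, so $\sum_mX^{(m)}$ converges almost surely. Let $F^\star$ be its distribution. By Fatou's lemma $F^\star\in\mathcal F$, and the summand $X^{(0)}$ gives it an infinitely differentiable density.

Data with errors $X^{(m)}$ can be turned into data with errors $F^\star$ by adding independent noise. Since randomized sets are allowed, (16) holds for $F^\star$ at $n=n_m$ and the $m$th triple. Thus it holds infinitely often for each triple. Finally, $R_n$ is non-decreasing in $s$ and non-increasing in $H$, and $\gamma$ is continuous. Rational approximation gives the first claim for all $(r,b)$.

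Now let $F=\mathsf N(0,1)$. Apply (12) with $u=v\sqrt{2\log n}$, where $v>0$, and $k=\max\{1,\sqrt{n\bar F(u+H_n)}\}/\bar F(u)$. The first entry of (5) gives $R_n\le n^{f(v)+o(1)}$, provided that $f(v)<\frac12$, where

$$f(v)=v^2+\max\{b,\ \tfrac12-\tfrac12(v+\sqrt r)^2\}.$$

Put $z=1-2b$ and $q=r/z\in(0,1)$, and note that $\gamma(r,b)<\frac12$. If $q\le\frac14$, then

$$f(\sqrt r)=\tfrac12-r<\tfrac12-\tfrac{2r}3\le\gamma(r,b).$$

If $q>\frac14$, then $(1-\sqrt q)^2<\min\{\frac14,\frac{1-q}3\}$, so

$$f(\sqrt z-\sqrt r)=b+z(1-\sqrt q)^2<b+z\min\{\tfrac13,\tfrac{1-q}2\}\le\gamma(r,b).\qquad∎$$

*Proof of Theorem 5.* The formula for $\gamma$ shows that $\gamma(r,0)<1-\beta$ when $r>r^\star(\beta)$, and $\gamma(r,0)>1-\beta$ when $r<r^\star(\beta)$.

In the first case, reject when $\hat s\ge n^{1-\beta}$. By (13) with $s=1$ and Markov's inequality, the type I error tends to 0 uniformly over $\mathcal F$. By (14), the type II error is at most $\zeta/3$. Since $\zeta$ is arbitrary, $\sup_F\mathcal E_n(F)\to0$.

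In the second case, use Appendix A.2 with $s=1$ and $k=K/2$. For large $n$, we have $tk/2\ge n^{1-\beta}$. By (11), $\Pi_0$ gives mass at least $1-\eta/4$ to $\theta=0$, and $\Pi_1$ gives at least the same mass to the alternative. The two marginal distributions differ by at most $\eta/4$ on every event. Hence $\sup_F\mathcal E_n(F)\ge1-3\eta/4$ for large $n$, and $\eta$ is arbitrary. ∎
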